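# The Intermediate Policies of Linear Quadratic Policy Iteration: Universality Under Augmentation and a Sharp Dimension-Free Decay Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained approximate dynamic programming scheme of Chakrabarty, Quirynen, Danielson and Gao certifies all of its policies at one contraction rate $\lambda$, chosen from the optimal policy. We determine how much of this rate the intermediate policies of classical policy iteration retain. Suppose that the initial gain has a quadratic certificate of rate $\lambda$ and that the optimal value function contracts at rate $\lambda$. Suppose also that this certificate and the initial and optimal value matrices lie between $\alpha_1I$ and $\kappa\alpha_1I$. Then every iterate contracts at rate $1-(\sqrt\kappa-\sqrt{\kappa-1})^2(1-\lambda)$. No larger coefficient is valid for all state dimensions and all $\lambda$, even with three inputs. The construction also yields a universality theorem. Take any continuous-time problem with positive definite weights and any finite list of stabilizing gains. After appending filters and inputs that do not act on the plant, exact policy iteration from a suitable initial gain reproduces the closed-loop responses of the listed gains along a subsequence, in order and to any accuracy. Finally, a two-state example shows that the constrained scheme can become infeasible under the hypotheses of its convergence theorem.

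## 1 Introduction

Policy iteration is a basic tool of approximate dynamic programming (ADP) [4]. For the linear quadratic regulator (LQR), Kleinman [2] and Hewer [3] showed that every iterate is stabilizing and that the costs decrease to the optimum. When the iteration runs on-line, each iterate drives the plant, so the intermediate closed loops matter as much as the limit.

Chakrabarty, Quirynen, Danielson and Gao [1] enforce state and input constraints by attaching an invariant ellipsoid to each policy. All ellipsoids must contract at one rate $\lambda$, which also determines the length of the learning window. Their convergence theorem selects $\lambda$ from the LQR solution, and its proof ends by passing to classical policy iteration. This raises the question of what the intermediate policies inherit from good initial and optimal policies.

The closest positive results are stability estimates that are uniform in the iteration index, established in great generality by Granzotto et al. [5]. These rest on the monotonicity of the cost, and so leave room for policy iteration to behave much better than an arbitrary cost-decreasing method. On the negative side, a barely stabilizing initial gain can cause a very large first step [6], and the stability margin tends to zero when the limiting closed loop is marginally stable [7]. In both situations an endpoint is already poor. We know of no earlier sharp result for good endpoints.

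Our **contributions** are as follows: (i) we show that, after augmentation by filters and idle inputs, exact continuous-time policy iteration can imitate any finite sequence of stabilizing gains along a subsequence; (ii) we find the best factor, independent of the dimension and of $\lambda$, by which the decay margin $1-\lambda$ can shrink along the discrete-time iteration; and (iii) we give a counterexample to the convergence theorem of [1] as stated. The factor in (ii) is about $4\kappa$, the same as for arbitrary gains whose cost is at most $\kappa$ times the optimum.

The form of (i) is inspired by the theorem of Greenbaum, Pták and Strakoš that GMRES can follow any nonincreasing convergence curve [8]. The proof uses Wilson's recursion for spectral factors [9], slow–fast decompositions [10, 11], and steering by enclosed areas, as in Brockett's nonholonomic integrator [12]. The new point is that fast states act as a time-varying preconditioner for the slow ones, and that this preconditioner can be programmed at almost no cost.

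Sections 2 and 3 fix the notation and the problem. Section 4 contains the construction, and Section 5 proves the main theorems. Two-state examples appear in Section 6, and Section 7 concludes.

## 2 Notation

Vector norms are Euclidean and matrix norms are induced. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. We write $\operatorname{spr}(F)$ for the spectral radius, and $\operatorname{sym}F$ and $\operatorname{skew}F$ for $\frac12(F\pm F^\top)$. Time is $t$ and the iteration index is $j$. The index $j=\infty$ denotes the LQR solution, with the convention $\infty+1=\infty$. A prime denotes differentiation along a curve of matrices. A *problem* $(A,B,Q,R)$ consists of a plant with $n$ states and $m$ inputs and the stage cost $x^\top Qx+u^\top Ru$.

## 3 Motivation

### 3.1 Problem statement

Consider $x_{t+1}=Ax_t+Bu_t$, with $Q\succeq0$, $R\succ0$ and $(A,Q^{1/2})$ observable. A stabilizing gain $K$ has the value matrix $P=P(K)$ defined by
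$$(A+BK)^\top P(A+BK)-P+Q+K^\top RK=0. \tag{1}$$
Classical policy iteration is
$$K_{j+1}=-\big(R+B^\top P(K_j)B\big)^{-1}B^\top P(K_j)A. \tag{2}$$
If $K_0$ is stabilizing, then so is every $K_j$, and $P(K_j)$ decreases to the optimal value matrix $P_\infty$ [3].

The scheme of [1] replaces (1) by a semidefinite program. It minimizes the norm of the left side of (1) subject to
$$(A+BK)^\top P(A+BK)\preceq\lambda P,\qquad \alpha_1I\preceq P\preceq\alpha_2I. \tag{3}$$
It also requires a sublevel set of $x^\top Px$ to contain the current state and respect the constraints. The update (2) is shortened by backtracking if it violates the constraints on that set. The learning window $N$ must satisfy
$$\lambda<(\alpha_1/\alpha_2)^{2/N}. \tag{4}$$
The scheme coincides with (2) as long as $P(K_j)$ is feasible and no backtracking occurs. The state and input constraints become inactive near the origin, but (3) does not depend on the state.

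**Assumption 1.** The gain $K_0$ is stabilizing, $0<\lambda<1$, $0<\alpha_1<\alpha_2$, and:

- (a) $\alpha_1I\preceq P_\infty$ and $P(K_0)\preceq\alpha_2I$;
- (b) the pair $(K_\infty,P_\infty)$ satisfies (3);
- (c) the pair $(K_0,P_0)$ satisfies (3) for some matrix $P_0$.

Part (b) gives the conditions on $\alpha_1,\alpha_2,\lambda$ in [1, Theorem 2]. Part (c) supplies an initial admissible invariant ellipsoid for any constraint set that has the origin in its interior. Part (a) keeps all exact value matrices within the bounds in (3). We write
$$\kappa=\alpha_2/\alpha_1,\qquad \psi(\kappa)=(\sqrt\kappa-\sqrt{\kappa-1})^2 .$$
Our **objective** is to find the contraction rate that Assumption 1 guarantees for all iterates of (2).

### 3.2 Continuous-time policy iteration

The construction is simplest for $\dot x=Ax+Bu$ with $Q\succ0$. For a stabilizing gain $K$, define $P(K)$ and $E(K)$ by
$$(A+BK)^\top P+P(A+BK)+Q+K^\top RK=0,\qquad E(K)=RK+B^\top P(K). \tag{5}$$
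Policy iteration is now $K_{j+1}=-R^{-1}B^\top P(K_j)=K_j-R^{-1}E(K_j)$. Its iterates are stabilizing [2], and $E(K_\infty)=0$. We return to discrete time by sampling.

**Lemma 1.** *Fix a continuous-time problem $(A,B,Q,I)$ with $Q\succ0$, a stabilizing $K_0$, and $j\in\mathbb N\cup\{\infty\}$. As $\delta\to0^+$, the $j$-th gain and value matrix of (2) for the problem $(I+\delta A,\delta B,\delta Q,\delta I)$ converge to their continuous-time counterparts.*

*Proof.* With $F=A+BK$, equations (1) and (2) become
$$F^\top P+PF+\delta F^\top PF+Q+K^\top K=0,\qquad K^+=-(I+\delta B^\top PB)^{-1}B^\top P(I+\delta A).$$
At $\delta=0$ these are the continuous-time equations. For $F$ near a Hurwitz matrix and small $\delta>0$, the linear equation for $P$ is uniformly nonsingular and $I+\delta F$ is stable. Induction settles every finite $j$.

For $j=\infty$, substitute $K=K^+$. The derivative of the resulting Riccati equation at $(\delta,P)=(0,P_\infty)$ is the Lyapunov operator of $A+BK_\infty$. The implicit function theorem gives a nearby solution. It is stabilizing, and hence is the LQR solution. ∎

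## 4 Programming Policy Iteration with Fast States

Throughout this section, time is continuous.

### 4.1 Fast states as a preconditioner

Consider a *fast problem* $(A_f,B_f,Q_f,I)$ with state $z$, where $A_f$ is Hurwitz and $Q_f\succ0$. Let $H_j$ be its policy iterates from a stabilizing $H_0$, let $X_j$ be their value matrices, and put $F_j=A_f+B_fH_j$. Define
$$J=-A_f^{-1}B_f,\qquad D_j=I-H_jJ,\qquad R_f=I+J^\top Q_fJ .$$
Since $H_{j+1}=-B_f^\top X_j$, we have
$$F_jJ=-B_fD_j,\qquad B_f^\top X_jJ=D_{j+1}-I. \tag{6}$$
The first identity gives $(I-H_jF_j^{-1}B_f)D_j=I$, so
$$S_j:=D_j^{-1}=I-H_jF_j^{-1}B_f .$$
Multiply the Lyapunov equation for $X_j$ by $J^\top$ on the left and $J$ on the right. By (6),
$$D_j^\top D_{j+1}+D_{j+1}^\top D_j=D_j^\top D_j+R_f. \tag{7}$$
This is Wilson's recursion [9] at frequency zero. In particular, $D_\infty^\top D_\infty=R_f$. We allow the fast problem to have no states, in which case $D_j=R_f=I$.

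Now attach a slow plant to the same input:
$$\dot z=A_fz+B_fu,\qquad \dot x=\eta(Ax+Bu). \tag{8}$$
The stage cost is $z^\top Q_fz+x^\top Qx+\|u\|^2$, with $Q\succ0$. Hats denote quantities of this joint problem. Let $P(\cdot)$, $E(\cdot)$ and $K_\infty$ refer to $(A,B,Q,R_f)$, and define the *reduced iteration*
$$K_{j+1}=K_j-S_{j+1}S_j^\top E(K_j). \tag{9}$$

**Lemma 2.** *Suppose that $K_0,\dots,K_T$ in (9) are stabilizing. For small $\eta>0$, the gain $\hat K_0=[H_0,\ D_0K_0]$ stabilizes (8). Let $\hat K_j$ be its policy iterates, and let $W=\operatorname{diag}(I,\sqrt\eta\, I)$. For $j\in\{0,\dots,T,\infty\}$, as $\eta\to0$:*

- *(a) $\hat K_j\to[H_j,\ D_jK_j]$;*
- *(b) $W\hat P(\hat K_j)W\to\operatorname{diag}(X_j,P(K_j))$;*
- *(c) the closed-loop matrix has the form*
$$\hat F_j=V\operatorname{diag}\big(F_j+o(1),\ \eta(A+BK_j+o(1))\big)V^{-1},\qquad V=\begin{bmatrix}I&O(1)\\O(\eta)&I\end{bmatrix}.$$

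*Proof.* Consider any gains $\hat K(\eta)\to[H_j,\ C]$, where $C=D_jK_j$. Their closed-loop matrices are $\left[\begin{smallmatrix}F_{11}&F_{12}\\ \eta F_{21}&\eta F_{22}\end{smallmatrix}\right]$, with
$$F_{11}\to F_j,\qquad F_{22}-F_{21}F_{11}^{-1}F_{12}\to A+BS_jC=A+BK_j .$$
Since $F_j$ is invertible, the implicit function theorem gives bounded solutions $Y_1,Y_2$ of
$$F_{11}Y_1+F_{12}=\eta Y_1(F_{22}+F_{21}Y_1),\qquad F_{21}+\eta F_{22}Y_2=Y_2(F_{11}+\eta F_{12}Y_2).$$
As in [10], the matrix $V=\left[\begin{smallmatrix}I&Y_1\\ \eta Y_2&I\end{smallmatrix}\right]$ reduces the closed loop to the diagonal blocks $F_{11}+\eta F_{12}Y_2$ and $\eta(F_{22}+F_{21}Y_1)$. Thus (a) implies (c), and such gains are stabilizing for small $\eta$.

Write the value matrix of $\hat K(\eta)$ as $\left[\begin{smallmatrix}P_{11}&P_{12}\\P_{12}^\top&P_{22}/\eta\end{smallmatrix}\right]$. The next gain is
$$\big[-B_f^\top P_{11}-\eta B^\top P_{12}^\top,\ \ C^+\big],\qquad C^+=-B_f^\top P_{12}-B^\top P_{22}. \tag{10}$$
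The Lyapunov equation is a square linear system for $(P_{11},P_{12},P_{22})$, with coefficients polynomial in $(\eta,\hat K)$. At $\eta=0$ and $\hat K=[H_j,\ C]$, its first block says $P_{11}=X_j$. The other two blocks are
$$X_jB_fC+F_j^\top P_{12}+H_j^\top(B^\top P_{22}+C)=0, \tag{11}$$
$$A^\top P_{22}+P_{22}A+Q+C^\top C-C^\top C^+-(C^+)^\top C=0. \tag{12}$$
Equation (11) determines $P_{12}$ from $P_{22}$. Multiplying it by $J^\top$ and using (6) gives
$$(D_{j+1}-D_j)^\top C+B^\top P_{22}+D_j^\top C^+=0 .$$
By (7), this is
$$D_j^\top C^+=D_j^\top D_{j+1}K_j-(R_fK_j+B^\top P_{22}). \tag{13}$$
Substitute (13) into (12) and use (7) again. The result is
$$(A+BK_j)^\top P_{22}+P_{22}(A+BK_j)+Q+K_j^\top R_fK_j=0,$$
so $P_{22}=P(K_j)$. The limiting linear system therefore has exactly one solution, and the solutions for $\eta>0$ converge to it. This proves (b). Moreover, (13) reads $C^+=D_{j+1}K_{j+1}$, so (a) holds at the next index. Induction covers all $j\le T$.

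For $j=\infty$, the same calculation gives $C^+=C$. It therefore solves, at $\eta=0$, the Riccati equation obtained by substituting (10) for $\hat K$. The left side of the Lyapunov equation is stationary in $\hat K$ at (10). Hence the derivative of the Riccati equation is the nonsingular linear operator just considered. The implicit function theorem continues the solution to small $\eta>0$. Its gain is stabilizing by the first paragraph, so it is the LQR solution. ∎

### 4.2 Realizing a prescribed preconditioner

When $R_f=I$, equation (7) fixes only the symmetric part of $G_j=S_{j+1}^{-1}S_j$. We show that the skew parts can be chosen freely.

**Definition 1.** A *chain* of length $T$ is a tuple $(S_0,\dots,S_T)$ of $m\times m$ matrices such that $\det S_0>0$ and
$$S_{j+1}=S_jG_j^{-1},\qquad G_j=\tfrac12(I+S_j^\top S_j)+\Theta_j,\qquad \Theta_j^\top=-\Theta_j .$$
A piecewise $C^1$ curve of chains is *admissible* if $G_j'=S_j^\top S_j'$ for all $j<T$.

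Each $G_j$ has positive definite symmetric part, so every choice of $S_0,\Theta_0,\dots,\Theta_{T-1}$ defines a chain. Admissibility amounts to $\Theta_j'=\operatorname{skew}(S_j^\top S_j')$. Thus an initial chain and a curve $S_0(\cdot)$ determine an admissible curve by successive integration. Reversals and concatenations of admissible curves are admissible.

**Lemma 3.** *Every chain is joined to $(I,\dots,I)$ by an admissible curve.*

*Proof.* We use induction on $T$. The case $T=0$ is the connectedness of the matrices with positive determinant. Let $T\ge1$.

For skew matrices $\Omega_0,\dots,\Omega_T$ and small $\epsilon$, consider the admissible curve from $(I,\dots,I)$ with
$$S_0(\sigma)=I+\epsilon Y_0(\sigma),\qquad Y_0(\sigma)=\sigma I+\sum_{\nu=0}^T\sigma^{\nu+1}\Omega_\nu,\qquad 0\le\sigma\le1 .$$
Since $S_{j+1}-I=(S_j-G_j)G_j^{-1}$, we obtain recursively $S_j=I+\epsilon^{2^j}Y_j$, where
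$$G_j=S_j+\epsilon^{2^{j+1}}\int_0^\sigma Y_j^\top dY_j,\qquad Y_{j+1}=-\Big(\int_0^\sigma Y_j^\top dY_j\Big)G_j^{-1}.$$
These formulas are smooth in all parameters, including at $\epsilon=0$, where $G_j=I$.

At $\epsilon=0$ and $\Omega_0=\dots=\Omega_T=0$, we have $Y_j=b_j\sigma^{2^j}I$, with $b_0=1$ and $b_{j+1}=-b_j^2/2\ne0$. At this point, the derivative of $Y_j$ with respect to $\Omega_\nu$ in a skew direction $\Omega$ is $a_j(\nu)\sigma^{\nu+2^j}\Omega$. Indeed, differentiating the recursion and using $\Omega^\top=-\Omega$ gives
$$a_0(\nu)=1,\qquad a_{j+1}(\nu)=-\frac{b_j\,\nu}{\nu+2^{j+1}}\,a_j(\nu).$$

The matrix $(a_j(\nu))_{0\le j,\nu\le T}$ is invertible. To see this, write a linear combination of $a_0,\dots,a_T$ over the denominator $\prod_{i=1}^T(\nu+2^i)$. Its numerator has degree at most $T$, so if it vanishes at $\nu=0,\dots,T$, it vanishes identically. Since $a_j$ has a zero of order exactly $j$ at $\nu=0$, the combination is then trivial.

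Fix a small $\epsilon>0$. The map $(\Omega_\nu)_\nu\mapsto(\operatorname{skew}S_j(1))_{j=0}^T$ then has an invertible derivative at zero. Because $\operatorname{sym}S_0(1)=(1+\epsilon)I$ is fixed, this map factors smoothly through
$$(\Omega_\nu)_\nu\mapsto\big(\operatorname{skew}S_0(1),\Theta_0(1),\dots,\Theta_{T-1}(1)\big).$$
The dimensions agree, so the latter map is a local diffeomorphism. Consequently, there are a chain $c$ of length $T-1$ and a nonempty open set $\mathcal U$ of skew matrices such that every extension of $c$ with $\Theta_{T-1}\in\mathcal U$ is reachable.

The increment of $\Theta_{T-1}$ along an admissible curve depends only on the truncated curve $(S_0,\dots,S_{T-1})$. The increments along closed truncated curves based at $c$ form an additive group. This group contains $\mathcal U-\mathcal U$, a neighborhood of zero, and therefore contains all skew matrices. Thus every extension of $c$ is reachable.

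Finally, take any chain of length $T$. By induction, an admissible curve joins its truncation to $c$. Integrating $\Theta_{T-1}'$ along this curve joins the given chain to an extension of $c$. ∎

A *filter bank* is a fast problem of the form
$$\tau_i\dot z_i=-z_i+u,\qquad z_i\in\mathbb R^m,\quad \tau_i>0,\quad i=1,\dots,M,\qquad Q_f=qI. \tag{14}$$
It has $R_f=rI$ with $r=1+Mq$.

**Lemma 4.** *For every chain $(S_0^*,\dots,S_T^*)$ and every $\varepsilon>0$, there are a filter bank and a stabilizing $H_0$ such that $\|S_j-S_j^*\|\le\varepsilon$ for $j\le T$, and*
$$1\le r\le1+\varepsilon,\qquad X_0\prec(1+\varepsilon)X_\infty,\qquad H_\infty^\top H_\infty\preceq\varepsilon Q_f. \tag{15}$$

*Proof.* Take an admissible curve $S(\sigma)$, $0\le\sigma\le1$, from $(I,\dots,I)$ to the given chain. Differentiating $S_{j+1}=S_jG_j^{-1}$ gives
$$S_{j+1}'S_{j+1}^{-1}=(I-S_{j+1}S_j^\top)\,S_j'S_j^{-1}.$$
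Hence the curve solves
$$S_j'=\Pi_j(S)\,Z(\sigma)\,S_j,\qquad \Pi_0=I,\qquad \Pi_{j+1}=(I-S_{j+1}S_j^\top)\Pi_j, \tag{16}$$
where $Z=S_0'S_0^{-1}$ is regarded as a given bounded function. The right side is polynomial in $S$ and linear in $Z$. We implement one Euler step of (16) with each filter.

Let $M$ be large and $q=M^{-3/2}$, and start with the empty bank. At stage $i=1,\dots,M$, apply Lemma 2 to the current bank, with slow data $(A,B,Q)=(-I,I,qI)$ and initial reduced gain
$$L_0=\int_{(i-1)/M}^{i/M}Z(\sigma)\,d\sigma=O(1/M).$$
The joint problem is a bank with one more filter. The constants below are independent of $i$ and $M$, as long as the current tuple $S$ stays within distance one of the curve.

Throughout, $r=1+O(M^{-1/2})$. For large $M$, a gain $L=O(1/M)$ is stabilizing, and (5) gives
$$P(L)=\tfrac q2I+O(M^{-2}). \tag{17}$$
Thus the reduced iterates satisfy $L_j=\Pi_j(S)L_0+O(M^{-3/2})$ for $j\le T$.

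The new matrix $J$ is $\left[\begin{smallmatrix}J\\I\end{smallmatrix}\right]$. By Lemma 2(a), the new $D_j$ tends to $D_j(I-L_j)$ as $\eta\to0$. For sufficiently small $\eta$, therefore,
$$S_j^{\rm new}=S_j+\Pi_j(S)L_0S_j+O(M^{-3/2}).$$
The distance $e_i$ between the tuple after stage $i$ and $S(i/M)$ obeys $e_i\le(1+C/M)e_{i-1}+CM^{-3/2}$ for a constant $C$. Hence $e_i=O(M^{-1/2})$. This justifies the uniformity of the constants and proves the approximation claim.

The optimal slow value at each stage is $pI$, where $2p+p^2/r=q$. Thus $q/2-q^2/8\le p\le q/2$, and (17) gives $P(L_0)\prec(1+\varepsilon)pI$ for large $M$. By Lemma 2(b), the inequality $X_0\prec(1+\varepsilon)X_\infty$ survives each stage if $\eta$ is small enough.

The optimal slow gain is $L_\infty=-(p/r)I$, so $\|D_\infty L_\infty\|=p/\sqrt r\le q/2$. By Lemma 2(a), we can ensure that $\|H_\infty\|^2$ grows by at most $q^2$ per stage. At the end, $H_\infty^\top H_\infty\preceq Mq^2I=M^{-1/2}Q_f$. Taking $M$ large gives (15). ∎

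### 4.3 Following a descent path

**Definition 2.** A *descent path* for $(A,B,Q,I)$ is a $C^1$ curve $K(s)$, $0\le s\le1$, of stabilizing gains such that $E(K(s))^\top K'(s)$ is symmetric and negative definite.

Such a path solves
$$K'=-\Gamma(s)E(K),\qquad \Gamma(s)=K'\,(-E^\top K')^{-1}(K')^\top\succeq0. \tag{18}$$
This is a preconditioned version of the natural gradient flow studied in [13].

**Lemma 5.** *Let $m\ge3$ be odd, let $K(s)$ be a descent path, and let $\varepsilon>0$. There are a filter bank and a gain $H_0$ satisfying (15), and numbers $0=s_0\le\dots\le s_T=1$ with gaps at most $\varepsilon$, such that the following holds. The iterates of (9) from $K_0=K(0)$ are stabilizing and satisfy $\|K_j-K(s_j)\|<\varepsilon$ for $j\le T$.*

*Proof.* A fixed finite number of steps of (9) depends continuously on the $S_j$ and on $r$. By Lemma 4, it therefore suffices to construct a chain that does the job with $r=1$.

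*Single steps.* Let the current matrix $S$ of the chain satisfy $\|S\|\le\frac12$, and let $v$ be a unit vector. Put $a=1/\|S^{-1}v\|\le\|S\|$ and $w=aS^{-1}v$. Since $m$ is odd, there is a skew matrix $\Omega$ with kernel $\mathbb Rw$. A *$v$-step* extends the chain using $\Theta=\omega\Omega$, with $\omega$ large. Block inversion gives $G^{-1}\to2ww^\top/(1+a^2)$ as $\omega\to\infty$. Hence
$$S^+\to\frac{2a}{1+a^2}\,vw^\top,\qquad S^+S^\top\to\frac{2a^2}{1+a^2}\,vv^\top. \tag{19}$$
In particular, $\|S^+\|\le2a$ for large $\omega$. For every $\omega$, the next value of $a$ in the same direction $v$ is
$$a^+=\frac{a}{\|Gw\|}=\frac{2a}{\|w+S^\top Sw\|}\in\big[\tfrac85a,\ 2a\big].$$

*Bursts.* Let $h\le\frac14$ with $1/h$ an integer, and suppose that $\|S\|\le h$. Perform $v$-steps up to and including the first one with $a>h/2$. All these steps have $a\le h$, so $\|S\|\le\frac12$ throughout. Their weights $2a^2/(1+a^2)$ sum to a number in $[h^2/3,\,4h^2]$, because $a$ grows geometrically.

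By (19), the last matrix can be made arbitrarily close to a rank-one matrix. Some direction then has an arbitrarily small value of $a$. One step in that direction restores $\|S\|\le h$ and has an arbitrarily small matrix $S^+S^\top$. We call the whole sequence a *$v$-burst*. Choosing each $\omega$ large enough, its step matrices $\Gamma_j=S_{j+1}S_j^\top$ satisfy
$$\sum_j\|\Gamma_j-\gamma_jvv^\top\|\le h^3,\qquad \gamma_j\ge0,\qquad h^2/3\le\sum_j\gamma_j\le4h^2 .$$

*Euler steps.* Start with $S_0=hI$. For $k=0,\dots,1/h-1$, take a spectral decomposition $h\Gamma(kh)=\sum_{i=1}^mg_iv_iv_i^\top$. For each $i$, repeat $v_i$-bursts until their total weight first exceeds $g_i$. This uses $O(1/h)$ bursts, so the steps of the $k$-th group satisfy
$$\sum_j\Gamma_j=h\Gamma(kh)+O(h^2),\qquad \sum_j\|\Gamma_j\|=O(h).$$
The map $E$ is bounded and Lipschitz near the path. During a group that starts at $K$, the gain therefore moves by $O(h)$, and its net displacement is $-h\Gamma(kh)E(K)+O(h^2)$. The groups thus carry out Euler's method for (18) with an additional local error $O(h^2)$, and they converge uniformly to $K(s)$ as $h\to0$. Assign $s_j=kh$ within the $k$-th group, and $s_T=1$ to the final gain. ∎

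## 5 Universality and the Sharp Decay Bound

An *extension* of a continuous-time problem $(A,B,Q,I)$ is obtained in two steps. First we add *idle inputs*, which are zero columns of $B$ with unit cost. Then we add filters (14) of all inputs, with cost $q\|z\|^2$. The equation for $x$ is unchanged. A gain of the extension *$\varepsilon$-imitates* $K$ if its closed-loop response from $z(0)=0$ satisfies
$$\|x(t)-e^{(A+BK)t}x(0)\|\le\varepsilon\|x(0)\|\qquad\text{for all }t\ge0\text{ and all }x(0).$$
Taking $R=I$ is only a choice of input coordinates.

**Theorem 1.** *Let $(A,B,Q,I)$ be a continuous-time problem with $Q\succ0$. Let $K^{(0)},\dots,K^{(\ell)}$, $\ell\ge1$, be arbitrary stabilizing gains, and let $\varepsilon>0$. There are an extension with at most $n+1$ idle inputs and a stabilizing initial gain for it such that:*

- *(i) for some indices $0=j_0<\dots<j_\ell$, the policy iterate with index $j_i$ $\varepsilon$-imitates $K^{(i)}$;*
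- *(ii) the optimal gain of the extension $\varepsilon$-imitates the original LQR gain.*

*Proof.* The stabilizing gains form an open set. This set is connected, since it is the image of the convex set
$$\{(X,Y):X\succ0,\ \operatorname{sym}(AX+BY)\prec0\}$$
under $(X,Y)\mapsto YX^{-1}$. Choose a smooth curve $K(s)$ in it with $K(i/\ell)=K^{(i)}$.

Add $n$ or $n+1$ idle inputs, so that the total number of inputs is odd, and hence at least three. Define
$$\mathbf K(s)=\begin{bmatrix}K(s)\\ c(s)U(s)\\0\end{bmatrix},\qquad c(s)=e^{\Lambda(1-s)},$$
where $\Lambda>0$, $U(s)$ is an orthogonal $n\times n$ matrix, and the last row may be absent.

The value matrix of $\mathbf K(s)$ does not depend on $U$. It equals $P(K(s))+c(s)^2\Sigma(s)$, where $\Sigma(s)$ solves the Lyapunov equation of $A+BK(s)$ with weight $I$. Therefore
$$\Phi(s):=\big(K+B^\top P(\mathbf K)\big)^\top K'$$
satisfies $\|\Phi(s)\|\le C_0c(s)^2$, with $C_0$ independent of $\Lambda$. Take $\Lambda>C_0$, and define $U$ by $U(0)=I$ and $U'=-c^{-2}U\operatorname{skew}\Phi$. Then $U$ stays orthogonal, and
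$$E(\mathbf K)^\top\mathbf K'=\Phi+c^2(U^\top U'-\Lambda I)=\operatorname{sym}\Phi-\Lambda c^2I\prec0 .$$
Thus $\mathbf K$ is a descent path, and its closed-loop matrices are $A+BK(s)$.

Apply Lemma 5 with a small tolerance, and then Lemma 2. Finally, divide both right sides of (8) by $\eta$. This multiplies all value matrices by $\eta$ and changes no gain of the iteration. The resulting system is an extension of the original problem.

By Lemma 2(c), the fast modes contribute $O(\eta)\|x(0)\|$ to $x(t)$, uniformly in $t$. The slow modes start from $(I+O(\eta))x(0)$ and evolve by the closed-loop matrix of the reduced iterate, up to $o(1)$. Choose $j_i$ with $s_{j_i}$ closest to $i/\ell$, taking $j_0=0$. For a small tolerance these indices are increasing. Since $e^{Ft}$ depends continuously on a Hurwitz matrix $F$, uniformly in $t\ge0$, we obtain (i). The same argument with $j=\infty$ gives (ii), because the LQR gain is continuous in $r$. ∎

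**Remark 1.** No ordering of the costs of the $K^{(i)}$ is required. The decreasing effort spent on idle inputs pays for any deterioration on the plant. In particular, let a closed state constraint set contain the origin in its interior. Suppose that $K^{(0)}$ and the LQR gain keep the response from $x(0)$ in that interior, while some stabilizing gain takes it outside the set. Then an extension has an intermediate policy that violates the constraint from $(z,x)=(0,x(0))$, although its initial and optimal policies do not.

We now return to discrete time. Here the estimates (15) are essential, because they show that the filters need an arbitrarily small share of the cost ratio $\kappa$.

**Theorem 2.** *Let $\kappa>1$.*

*(i) Under Assumption 1, every iterate of (2) has a matrix $\tilde P_j\succ0$, of condition number less than $2\kappa$, such that*
$$(A+BK_j)^\top\tilde P_j(A+BK_j)\preceq\big(1-\psi(\kappa)(1-\lambda)\big)\tilde P_j .$$
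*In particular, $\operatorname{spr}(A+BK_j)^2\le1-\psi(\kappa)(1-\lambda)$.*

*(ii) For every $\theta>\psi(\kappa)$, there are a problem with three inputs and $Q\succ0$, a gain $K_0$, and a rate $\lambda$ that satisfy Assumption 1 with $\alpha_1=1$ and $\alpha_2=\kappa$, such that some iterate of (2) has*
$$\operatorname{spr}(A+BK_j)^2>1-\theta(1-\lambda).$$

*Proof.* (i) Write $K=K_j$, $F=A+BK$, $P=P(K)$ and $\Delta=K-K_\infty$. Monotonicity and Assumption 1(a) give $P_\infty\preceq P\preceq\alpha_2I\preceq\kappa P_\infty$. Completing the square in the Riccati equation gives
$$P_\infty-F^\top P_\infty F=Q+K^\top RK-\Delta^\top(R+B^\top P_\infty B)\Delta .$$
Put $b=\kappa-\sqrt{\kappa^2-\kappa}\in(0,1)$ and $\tilde P=P-bP_\infty$. Then
$$\begin{aligned}
\tilde P-F^\top\tilde PF&\succeq(1-b)(Q+K^\top RK)+b\,\Delta^\top R\Delta\\
&\succeq b(1-b)(Q+K_\infty^\top RK_\infty)\\
&\succeq b(1-b)(1-\lambda)P_\infty\ \succeq\ \frac{b(1-b)}{\kappa-b}(1-\lambda)\tilde P .
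\end{aligned}$$
The second inequality uses $\|y-y'\|^2\le\|y\|^2/b+\|y'\|^2/(1-b)$, and the third uses Assumption 1(b). Direct calculation gives $b(1-b)/(\kappa-b)=\psi(\kappa)$. Finally, $(1-b)\alpha_1I\preceq\tilde P\preceq(\kappa-b)\alpha_1I$, and $(\kappa-b)/(1-b)=\kappa+\sqrt{\kappa^2-\kappa}<2\kappa$.

(ii) We may assume that $\theta<1$. Choose $d$, $\mu$ and $\varepsilon>0$, in this order, so that
$$\psi(\kappa)<d<\theta,\qquad 2d/\theta<\mu<2,\qquad 1+\varepsilon<\min\{\sqrt\kappa,\,2/\mu\},\qquad 2(d+\varepsilon)<\theta\mu .$$

*The path.* Consider the continuous-time problem $A=1$, $B=[1,0,0]$, $Q=q_0$, $R=I_3$. The function $g(k)=k^2/(2(k-1))$ decreases on $(1,2]$, and $g(1+\psi(\kappa))=2\kappa$. We can therefore choose $g(1+d)<p_{\rm end}<p_{\rm start}<2\kappa$. Let $k(s)$ run affinely from $2$ to $1+d$, and let $p(s)$ run affinely from $p_{\rm start}$ to $p_{\rm end}$. For small $q_0>0$, the formula
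$$c(s)^2=2p(s)(k(s)-1)-k(s)^2-q_0$$
defines a smooth positive function $c$. The gain $K(s)=(-k(s),c(s),0)^\top$ has value $p(s)$. Differentiating its Lyapunov equation gives $E^\top K'=(k-1)p'<0$, so $K(s)$ is a descent path. Its pole moves from $-1$ to $-d$.

Take the bank of Lemma 5 and form (8). The reduced problem has optimal value $\pi=r+\sqrt{r^2+q_0r}>2r$ and optimal gain $K_\infty=(-\pi/r,0,0)^\top$. Thus
$$q_0+r\|K_\infty\|^2=2(\pi/r-1)\pi>2\pi. \tag{20}$$
We establish four strict inequalities for small $\eta$.

*Initial cost.* We have $X_0\prec\kappa X_\infty$, and the reduced initial value is at most $rp_{\rm start}<\kappa\pi$. Lemma 2(b) gives
$$\hat P(\hat K_0)\prec\kappa\hat P_\infty. \tag{21}$$

*Optimal decay.* We claim that
$$\hat Q+\hat K_\infty^\top\hat K_\infty\succ\eta\mu\hat P_\infty. \tag{22}$$
Put $y=D_\infty K_\infty x$, so that $\|y\|^2=r\|K_\infty\|^2x^2$. By Lemma 2, the two quadratic forms in (22) tend to
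$$z^\top Q_fz+q_0x^2+\|H_\infty z+y\|^2\qquad\text{and}\qquad\mu\pi x^2 .$$
The Cauchy–Schwarz inequality and (15) give
$$\|y\|^2\le(1+\varepsilon)\big(\|H_\infty z+y\|^2+z^\top Q_fz\big).$$
By (20), the first limiting form is at least $2\pi x^2/(1+\varepsilon)$, which exceeds $\mu\pi x^2$ when $x\neq0$. When $x=0$ and $z\ne0$, it is positive. The limiting difference is therefore positive definite, which proves (22).

*Initial decay.* Take $V$ from Lemma 2(c) for $j=0$, and define
$$\hat P_0=\sqrt\kappa\,V^{-\top}\operatorname{diag}(X_0,\pi/\eta)V^{-1}.$$
Since $W^{-1}VW\to I$, we have $W\hat P_0W\to\sqrt\kappa\operatorname{diag}(X_0,\pi)$. Also $X_\infty\preceq X_0\prec\sqrt\kappa X_\infty$. In the coordinates given by $V$, the fast block is $F_0+o(1)$, where $F_0^\top X_0+X_0F_0\preceq-Q_f$. The slow block is $\eta(-1+o(1))$, and $\mu<2$. Consequently,
$$\hat P_\infty\prec\hat P_0\prec\kappa\hat P_\infty,\qquad \hat F_0^\top\hat P_0+\hat P_0\hat F_0\prec-\eta\mu\hat P_0. \tag{23}$$

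*Intermediate decay.* The pole of the reduced iterate $K_T$ is at least $-d-\varepsilon$. By Lemma 2(c), $\hat F_T$ has an eigenvalue $\zeta$ with
$$2\operatorname{Re}\zeta>-\theta\eta\mu. \tag{24}$$

Fix such an $\eta$, sample with a small period $\delta$, and set $\lambda=1-\delta\eta\mu$. By Lemma 1, the strict inequalities (21)–(24) persist for the discrete-time gains and value matrices. Inequality (22), together with (1), says that the optimal value function contracts at rate $\lambda$. For small $\delta$, (23) says that $I+\delta\hat F_0$ contracts $\hat P_0$ at rate $\lambda$.

Choose coordinates in which the discrete-time optimal value matrix is $I$. Then Assumption 1 holds with $\alpha_1=1$ and $\alpha_2=\kappa$. By (24), the $T$-th closed loop has an eigenvalue $1+\delta\zeta$ with
$$|1+\delta\zeta|^2\ge1+2\delta\operatorname{Re}\zeta>1-\theta(1-\lambda).\qquad∎$$

**Remark 2.** The rate in part (i) holds for every stabilizing gain with $P(K)\preceq\kappa P_\infty$, however it was computed. Part (ii) shows that exact evaluation, exact greedy improvement and a fast initial gain together add nothing to this worst-case guarantee.

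**Remark 3.** Suppose that $\lambda$ in (3) is relaxed to $\tilde\lambda<1$, so that all classical iterates can be certified. In the examples of part (ii), this forces $1-\tilde\lambda<\theta(1-\lambda)$, whichever certificates are used. Convexity then gives $\log(1/\tilde\lambda)<\theta\log(1/\lambda)$. The threshold $2\log\kappa/\log(1/\lambda)$ that (4) imposes on the learning window therefore grows by a factor greater than $1/\theta$. This factor can be taken arbitrarily close to $(\sqrt\kappa+\sqrt{\kappa-1})^2$.

## 6 Examples

### 6.1 Infeasibility of the constrained scheme with two states

This example concerns the model-based scheme of [1] itself. Let $a=q=1/100$ and
$$A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\quad Q=\begin{bmatrix}q&0\\0&1\end{bmatrix},\quad R=I_3,\quad K_0=\begin{bmatrix}0&-a\\0&0\\1&2\end{bmatrix}.$$
The constraints are $|x_i|\le1$ and $|u_i|\le3$. Direct substitution gives $A+BK_0=0$, $A+BK_\infty=A/(1+q)$, and
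$$P(K_0)=\begin{bmatrix}1+q&2\\2&5+a^2\end{bmatrix},\qquad P_\infty=\operatorname{diag}\Big(q,\ 1+\frac{a^2q}{1+q}\Big).$$
Assumption 1 holds with $\alpha_1=1/100$, $\alpha_2=7$, $\lambda=a^2q=10^{-6}$ and $P_0=P(K_0)$. Condition (4) holds for every $N\ge1$. The ellipsoid $\{x:x^\top P_0x\le\alpha_1\}$ is invariant and admissible, and we take the initial state in it. All hypotheses of [1, Theorem 2] are thus satisfied.

The first semidefinite program returns $P(K_0)$, which is feasible and is the only matrix with zero residual. The gain $K_1$ from (2) has norm at most $a$. It respects the input constraints on the whole state box, so no backtracking occurs. The matrix $A+BK_1=(I+P(K_0))^{-1}A$ has the eigenvalue
$$-\frac{2a}{(2+q)(6+a^2)-4},$$
whose modulus exceeds $a/5$. Hence $\operatorname{spr}(A+BK_1)^2>4\lambda$. No matrix satisfies (3) for $K_1$, and the second semidefinite program is infeasible. Theorem 2 of [1] therefore needs an additional hypothesis.

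### 6.2 Unbounded loss of decay with two states

If $\kappa$ is not fixed, one filter already produces an arbitrarily large loss. Take $\dot z=-z+u_2$ with $Q_f=1$ and $H_0=(0,1-d_0)^\top$, where $d_0>0$. Then $R_f=\operatorname{diag}(1,2)$ and $D_j=\operatorname{diag}(1,d_j)$, and (7) gives $d_j\ge2^{-j}d_0$. For small $\beta>0$, use the slow data
$$A=-1,\qquad B=[1,\ 1/\beta],\qquad Q=\beta^2,\qquad K_0=(-1,\beta)^\top .$$
The initial pole is $-1$, and the optimal pole is $-\sqrt{3/2+\beta^2}$.

For each fixed $j$, the preconditioner in (9) tends to $\operatorname{diag}(1,0)$ as $d_0\to\infty$. Thus $K_j\to(-k_j,\beta)^\top$, whose pole is $-k_j$, where
$$k_0=1,\qquad k_{j+1}=\frac{k_j^2+3\beta^2}{2k_j}.$$
Since $k_j\to\sqrt3\,\beta$, we can fix $j$ with $k_j<2\beta$. Now take $d_0$ large and then $\eta$ small. By Lemma 2, the $j$-th policy iterate of the two-state system has a pole to the right of $-2\beta\eta$. All poles of the initial and optimal closed loops lie to the left of $-\eta/2$.

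## 7 Concluding Remarks

Once filters and idle inputs may be added, policy iteration can pass arbitrarily close to any finite sequence of stable state-feedback responses of a plant. Under a bound $\kappa$ on the cost ratio, the dimension-free guarantee on its decay margin is exactly the fraction $(\sqrt\kappa-\sqrt{\kappa-1})^2$ of the margin certified at the endpoints. A constrained scheme that is meant to reduce to classical policy iteration must allow for this loss or adapt its rate.

The extremal systems have widely separated time constants and $\lambda$ close to one, and we give no bound on their number of states. We have not determined the best constant for a fixed dimension, for a fixed $\lambda$, or for fewer than three inputs. The behavior of the scheme of [1] while (3) excludes the exact value matrix is also left open.
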